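# Rigidity Determines the Number of Samples per Task in Meta Learning of Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples per task are needed to learn the distribution that generates a family of sparse precision matrices. Each of $K$ tasks draws an $N\times N$ precision matrix, with bounded spectrum and support in a known graph $G$, and supplies $n$ Gaussian samples. We prove that the task distribution is identifiable if and only if a generic bar framework on $G$ in $\mathbb R^{n-1}$ has no nonzero stress. The mean weight of an edge, and the probability that the edge is present, are identifiable if and only if no stress uses that edge. Thus four samples per task suffice for every planar graph, whatever its degrees.

Whenever a mean edge weight is identifiable, it can be estimated with squared error $(\log K)^{O(1)}/K$. For chordal graphs we find the exact minimax rates. As $n$ rises from the threshold, they are $(\log K)^{3/2}/K$, $(\log K)/K$, $(\log K)^{1/2}/K$, $(\log\log K)/K$ and $1/K$. For any graph of degeneracy $d$, an explicit unbiased estimator attains the rate $1/K$ with $d+5$ samples per task. When $d\ge2$ and $n\gtrsim d+\log N$, the worst-case minimax risk over these graphs has order $\min\{1,(1+N/n^2)/K\}$, and it is attained in polynomial time.

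## 1 Introduction

Related data sets often share a conditional independence graph while their parameters differ. Zhang, Zheng and Honorio [1] model this by drawing the precision matrices of $K$ tasks independently from a distribution on matrices with support in a set $S$. They pool the samples, recover $S$ when the heterogeneity is small, and pass $S$ to a novel task. Their required number of samples per task decreases as $1/K$. Subsequent work gives faster estimators [2] and treats Ising models [3].

The tasks share more than $S$. One would also like to know how often each edge is present, what its average weight is, and which prior to use for the novel task. Pooling does not provide these. The pooled covariance converges to $\mathbb E[\Omega^{-1}]$, whose inverse equals $\mathbb E[\Omega]$ only when all tasks coincide. We therefore ask: *given $S$ and arbitrarily many tasks, how many samples must each task have for the task distribution to be learnable?*

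There are two difficulties. First, the bias of a single-task estimator survives averaging over tasks. Second, the standard ways to remove that bias invert a block of the sample covariance. They need $n$ to exceed the size of a separator [4], or of a clique in a chordal cover [5]. Likewise, Tran, Abramenko and Jung [6] select a common graph from blocks longer than three times the maximum degree, and Haff et al. [7] estimate a mixing distribution from nonsingular Wishart matrices, so that $n\ge N$. General identifiability results for grouped samples [8] need a group size that grows with the number of mixture components, which is infinite here.

We show that the threshold is the *generic completion rank* of the graph. This parameter arose in Uhler's upper bound on the number of samples needed for the maximum likelihood estimate to exist [9]. Gross and Sullivant [10] expressed it through rigidity theory, and Blekherman and Sinn [11] showed that the upper bound can be strict. For learning the task distribution, it is the exact answer.

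Several of our tools have precedents.

- The construction of indistinguishable mixtures follows the mechanism of the sharp Cramér–Wold theorem [12].
- Irregular estimation at an identification threshold occurs in random coefficient panels [13].
- Logarithmic losses in Gaussian mixture estimation appear in [14], and lower bounds by moment matching in [15].
- Our unbiased estimators extend the Stein–Haff identity [16], using integration by parts as in Malliavin calculus [17].

We make four contributions. First, we characterize identifiability for every graph and every edge (Theorems 1 and 2). Second, we show that an identifiable mean edge weight can always be estimated at a nearly parametric rate (Theorem 3). Third, we determine the exact rates for chordal graphs (Theorem 4). Fourth, we give polynomial-time unbiased estimators for arbitrary graphs and find the optimal worst-case dependence on $N$ (Theorems 5 and 6).

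## 2 Preliminaries

Table 1 collects the notation.

**Table 1. Notation.**

| Notation | Description |
|---|---|
| $S$ | A symmetric subset of $[N]^2$ containing the diagonal |
| $G=([N],E)$ | The graph of the off-diagonal part of $S$, with $E\ne\emptyset$ |
| $\mathcal L$, $m$ | The symmetric matrices supported in $S$, and the dimension of this space |
| $d$ | The degeneracy: the least $d$ such that, in some ordering, each vertex has at most $d$ earlier neighbors |
| $x_1,\dots,x_N\in\mathbb R^n$ | The rows of a data matrix $X\in\mathbb R^{N\times n}$ |
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | The Euclidean or Frobenius norm and inner product |
| $\gamma$, $\lVert f\rVert$ | The standard Gaussian law on $\mathbb R^{N\times n}$, and the $L^2(\gamma)$ norm |

### 2.1 Gaussian Tasks with Random Precision Matrices

**Definition 1.** Fix $\kappa>1$. Let $\mathcal B=\{\Omega\in\mathcal L:I\preceq\Omega\preceq\kappa I\}$, and let $\mathcal P$ be the set of probability measures on $\mathcal B$. A *task* from $P\in\mathcal P$ draws $\Omega\sim P$, and then a matrix $X$ with $n$ independent $\mathcal N(0,\Omega^{-1})$ columns. The law of $X$ is denoted $M_P$. The *common precision matrix* is $\bar\Omega=\mathbb E_P[\Omega]$.

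This is a Gaussian version of the model $\bar\Omega+\Delta$ of [1], with $\Delta$ centered and not required to be small.

Identify $\Omega\in\mathcal L$ with the vector of its $m$ free entries. Define $T(X)\in\mathbb R^m$ by $T_{ij}=\langle x_i,x_j\rangle$ for $ij\in E$ and $T_{ii}=|x_i|^2/2$. Given $\Omega$, the density of $X$ is

$$p_\Omega(X)=\frac{e^{-\Omega\cdot T(X)}}{Z(\Omega)},\qquad Z(\Omega)=(2\pi)^{Nn/2}(\det\Omega)^{-n/2}.$$

We write $\mathbb E_\Omega$ for its expectation. We also put $\lambda=(1+\kappa)/2$, so that $\lambda I$ is an interior point of $\mathcal B$.

### 2.2 Stresses and Bridges

**Definition 2.** A *stress* of $G$ at $y_1,\dots,y_N\in\mathbb R^r$ is a vector $\omega\in\mathbb R^E$ such that

$$\sum_{j:\,ij\in E}\omega_{ij}(y_i-y_j)=0\qquad\text{for every }i.$$

An edge $e$ is an *$r$-bridge* if, for almost every $y$, all stresses have $\omega_e=0$. Set

$$n_e=1+\min\{r:e\text{ is an }r\text{-bridge}\},\qquad n^*=\max_{e\in E}n_e.$$

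The number $n^*$ is the generic completion rank of $G$ [10].

### 2.3 Problem Setting

We observe independent $X^{(1)},\dots,X^{(K)}\sim M_P$. A feature of $P$ is *identifiable* if $M_P$ determines it. With $W_1$ the Wasserstein distance, we study the minimax risks

$$\mathcal W(K)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,W_1(\hat P,P),\qquad \mathcal R_e(K)=\inf_{\hat\Omega_e}\sup_{P\in\mathcal P}\mathbb E(\hat\Omega_e-\bar\Omega_e)^2.$$

## 3 Our Estimation Method

Our estimators of $\bar\Omega_e$ are averages $K^{-1}\sum_k g(X^{(k)})$. Call a vector field $v(X)\in\mathbb R^{N\times n}$ an *$e$-flex* if

$$dT_X(v)=\mathbf 1_e. \tag{1}$$

Such a field changes the inner product on $e$ while preserving all other sufficient statistics. It satisfies $\langle\Omega X,v\rangle=\Omega_e$ for every $\Omega\in\mathcal L$. Hence $\mathbb E_\Omega[\operatorname{div}v]=\Omega_e$ whenever integration by parts is valid. We use this observation in three ways.

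**Polynomial estimator.** Near the threshold, a flex may be too singular to use directly. Define

$$\Lambda_e(J)=\sup\{|\mathbb E_\gamma\,\partial_e q(T)|:\ \deg q\le J,\ \|q\circ T\|\le1\}.$$

Let $g_J$ be the polynomial in $T$ of degree at most $J$ satisfying

$$\mathbb E_\gamma[g_J\,q(T)]=-\mathbb E_\gamma[\partial_e q(T)]\qquad\text{whenever }\deg q\le J. \tag{2}$$

When $n\ge n_e$, Lemma 1 below shows that the right side depends only on $q\circ T$. Then $g_J$ exists and $\|g_J\|=\Lambda_e(J)$.

**Recursive flex.** Fix a degeneracy ordering. Let $\mathrm{fa}(b)$ consist of $b$ and its earlier neighbors. Let $(z_{ba})_{a\in\mathrm{fa}(b)}$ be the basis dual to $(x_a)_{a\in\mathrm{fa}(b)}$ in their span. Define successively

$$c_{ba}=\mathbf 1\{ab=e\}-\langle v_a,x_b\rangle,\qquad v_b=\sum_{a\in\mathrm{fa}(b)\setminus b}c_{ba}z_{ba}.$$

This is an $e$-flex when $n\ge d+1$. Its divergence is

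$$g(X)=\sum_b\sum_{a\in\mathrm{fa}(b)\setminus b}\Big[(n-|\mathrm{fa}(b)|-1)\,c_{ba}\langle z_{ba},z_{bb}\rangle-\langle z_{ba},v_a\rangle\Big]. \tag{3}$$

**Least-norm flex.** For $\tau\ge2d$, define weights in reverse order by $\pi_a=1+\tau^{-1}\sum_b\pi_b$, summing over the later neighbors $b$ of $a$. Set

$$g=\operatorname{div}v,\qquad v(X)=\arg\min\Big\{\sum_a\pi_a|v_a|^2:\ dT_X(v)=\mathbf 1_e\Big\}. \tag{4}$$

The weights discourage moving a vertex when many other vertices would have to compensate.

## 4 Theoretical Results

### 4.1 Assumptions

We assume Definition 1 and that $S$ is known, as in the second stage of [1]. No incoherence condition, degree bound or smoothness of $P$ is imposed. Positive constants $c,C$ may change from line to line. They may depend on $G,n,\kappa$, except in Theorem 6 and its proof, where they depend only on $\kappa$. Theorems 2–5 concern all sufficiently large $K$.

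### 4.2 Main Theorems

The first lemma restates the known correspondence between stresses and algebraic dependence [9, 10] in the form we need.

**Lemma 1.** *Let $e\in E$.*

*(i) If $n\ge n_e$, there are a nonzero polynomial $D(X)$ and a polynomial field $V(X)$ such that every smooth $F:\mathbb R^m\to\mathbb R$ satisfies*

$$D\cdot(\partial_eF)\circ T=\langle V,\nabla(F\circ T)\rangle. \tag{5}$$

*(ii) If $n<n_e$, there is a polynomial $q(t)=\sum_{j=0}^r q_j(t')t_e^j$, with $r\ge1$, such that $q\circ T\equiv0$ but $q_r\circ T\not\equiv0$ and $(\partial_eq)\circ T\not\equiv0$. Here $t'$ omits the coordinate $e$.*

*(iii) If $n\ge n^*$, the image of the unit ball under $T$ contains a cube $\mathcal Q\subset\mathbb R^m$.*

*(iv) $(d+3)/2\le n^*\le d+1$.*

Complete proofs of all statements are in the appendices.

#### 4.2.1 THE TASK DISTRIBUTION

**Theorem 1.** *(i) $M_P$ determines the joint law of $X$ and all the entries $\Omega_e$ with $n_e\le n$.*

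*(ii) If $n<n_e$, neither $\bar\Omega_e$ nor $P(\Omega_e\ne0)$ is identifiable. For $\bar\Omega_e$, this remains true among distributions supported in any prescribed nonempty open subset of the interior of $\mathcal B$.*

*Proof sketch.* The density of $M_P$ is a Laplace transform evaluated at $T(X)$. By (5), its derivatives in bridge directions are also determined. Otherwise, the differential operator $q(\partial)$ from Lemma 1(ii) produces signed mixtures with zero density. ∎

Thus the posterior law of $\Omega_e$ in a novel task with $n$ samples is identifiable exactly when $n\ge n_e$. Small heterogeneity reduces the ambiguity in $\bar\Omega_e$ but does not remove it.

**Theorem 2.** *The distribution $P$ is identifiable if and only if $n\ge n^*$. In that case $\mathcal W(K)\asymp1/\log K$. Otherwise $\mathcal W(K)\ge c$.*

#### 4.2.2 THE COMMON PRECISION MATRIX

The mean can be learned much faster than the distribution, with no additional samples per task.

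**Theorem 3.** *If $n<n_e$, then $\mathcal R_e(K)\ge c$. If $n\ge n_e$, then $\Lambda_e(J)\le CJ^C$, and estimator (2) gives*

$$\mathcal R_e(K)\le \frac{C\,\Lambda_e(\lceil C\log K\rceil)^2}{K}\le\frac{(\log K)^{C}}{K}.$$

*If $n\ge n^*$, then also $\mathcal R_e(K)\ge c\,\Lambda_e(\lfloor c\log K\rfloor)^2/K$.*

*Proof sketch.* Likelihood ratios are approximated geometrically fast by polynomials in $T$, so logarithmic degree makes the bias negligible. Dividing (5) by $D$ costs only a power of the degree. Conversely, any polynomial perturbation of degree $c\log K$ and size $K^{-1/2}$ can be approximately realized by changing $P$. ∎

**Theorem 4.** *Let $G$ be chordal, and let $w$ be the size of the largest clique containing $e$. Then $n_e=w$ and*

$$\mathcal R_e(K)\asymp\begin{cases}
1,& n<w,\\
(\log K)^{(w+3-n)/2}/K,& w\le n\le w+2,\\
(\log\log K)/K,& n=w+3,\\
1/K,& n\ge w+4.
\end{cases}$$

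The next theorem gives the parametric rate without chordality.

**Theorem 5.** *For any graph and $n\ge d+5$, estimator (3) is unbiased for $\Omega_e$, with variance bounded on $\mathcal B$. Hence $\mathcal R_e(K)\asymp1/K$ for every edge. In particular, this holds when $n\ge2n^*+2$.*

By Theorem 4, the condition $n\ge d+5$ is sharp for every chordal graph. The variance in Theorem 5 may grow quickly with $N$, and the least-norm flex controls this growth.

**Theorem 6.** *Let $N\ge3$, $d\ge2$ and $n\ge C(d+\log N)$. With $\tau=cn$, estimator (4) is unbiased and has variance at most $C(1/n+N/n^2)$ on $\mathcal B$. For every $K\ge1$,*

$$\max_{G,e}\mathcal R_e(K)\asymp\min\Big\{1,\frac{1+N/n^2}{K}\Big\},$$

*where $G$ ranges over graphs on $N$ vertices with degeneracy at most $d$.*

*Proof sketch.* With the weights $\pi_a$, the linear system (1) is well conditioned even when degrees greatly exceed $n$. This bounds both the flex and its derivative. The lower bound uses two adjacent vertices with many common neighbors. ∎

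In this range of $n$, and while $n\le\sqrt N$, the number of tasks needed in the worst case is therefore proportional to $1/n^2$.

### 4.3 Computational Complexity

The thresholds $n_e$ can be found by rank computations at random points. Estimator (3) takes $O(Nd^2n)$ arithmetic operations per task and edge. Estimator (4) requires an $m\times m$ linear system, and formula (7) gives its divergence in polynomial time. Estimator (2) requires a system with $\binom{m+J}{m}$ unknowns. That size is polylogarithmic in $K$ for a fixed graph, but is not polynomial in $N$.

## 5 Examples

We illustrate the thresholds using known results of rigidity theory. No simulations were run.

- **Two samples.** The mean weight of an edge is identifiable exactly when the edge lies on no cycle.
- **Three samples.** By Laman's theorem [18], $P$ is identifiable exactly when every subgraph on $N'\ge2$ vertices has at most $2N'-3$ edges.
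- **Planar graphs.** Gluck's theorem [19] gives $n^*\le4$. Ten samples per task give the rate $1/K$.
- **Hubs.** Join two adjacent hubs to every vertex of a square grid. For the edge between the hubs, a separator has $N-2$ vertices, and a chordal cover has a clique of size at least $c\sqrt N$. Nevertheless $d\le4$, so five samples identify $P$ and nine give the rate $1/K$.
- **$K_{5,5}$.** Four samples guarantee that the maximum likelihood estimate exists almost surely, but $n^*=5$ [11]. With $n=4$, every task can be fitted, yet $\bar\Omega$ cannot be estimated consistently.

## 6 Conclusion

For learning the task distribution, tasks can replace samples only down to a threshold set by the rigidity of the support graph. At that threshold, the common precision matrix becomes estimable at a nearly parametric rate. Roughly twice as many samples per task give the parametric rate with an explicit estimator. We have not evaluated the logarithmic exponent for non-chordal graphs, and we do not know whether the term $\log N$ in Theorem 6 is necessary.

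# Appendices

## A Standard Facts

**(F1)** A polynomial of degree at most $J\ge1$ that is bounded by one on a fixed cube has coefficients whose absolute values sum to at most $C^J$.

**(F2)** A polynomial $f(X)$ of degree at most $J\ge1$ satisfies $f(X)^2\le CJ^{Nn}e^{|X|^2/2}\|f\|^2$. Differentiating it, or multiplying it by a coordinate, increases its norm by a factor of at most $C\sqrt J$. Both statements follow from the Hermite expansion, the first by Cramér's inequality.

**(F3)** For $x\ge0$ and $0<z<1$, the Laguerre polynomials satisfy

$$(1-z)\sum_jz^jL_j(x)=e^{-xz/(1-z)},\qquad |L_j(x)|\le e^{x/2},\qquad |L_j'(x)|\le je^{x/2}.$$

Under the gamma law with shape $a$ and scale one, the $L_j^{(a-1)}$ are orthogonal with squared norms $(a)_j/j!$. For $j\ge1$, their derivatives have mean $-1$.

**(F4)** For a field $v$ in the Gaussian Sobolev space $W^{1,2}(\gamma)$, the variable $\operatorname{div}v-\langle X,v\rangle$ has mean zero and second moment at most $\mathbb E|v|^2+\mathbb E|\nabla v|^2$ [17].

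We also use Le Cam's two-point bound. If the laws of the observations under two distributions have total variation distance at most $1/2$, the minimax error is at least a constant times the distance between the targets.

## B Proof of Lemma 1

For $A\in\mathcal L$, we have $A\cdot dT_X(v)=\langle AX,v\rangle$. The linear relations among the differentials of the coordinates of $T$ are therefore the matrices $A\in\mathcal L$ with $AX=0$.

Outside a null set, write $x_i=s_i(1,y_i)$ with $s_i\neq0$ and $y_i\in\mathbb R^{n-1}$. Put $A'_{ij}=s_is_jA_{ij}$. Then $AX=0$ exactly when $A'$ has zero row sums and its off-diagonal entries form a stress at $y$. Thus $e$ is an $(n-1)$-bridge exactly when, for almost every $X$, the equation $AX=0$ forces $A_e=0$. Adding columns preserves this property, so it holds exactly for $n\ge n_e$.

The rank of a polynomial matrix equals, almost everywhere, its rank over the field $\mathbb R(X)$. If $n\ge n_e$, equation (1) therefore has a rational solution $V/D$. The chain rule gives (i).

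If $n<n_e$, then $dT_e$ lies in the span of the other differentials over $\mathbb R(X)$. By the Jacobian criterion, $T_e$ is algebraic over the field generated by the other coordinates of $T$. Clear the denominators in its minimal polynomial to obtain $q$. Minimality gives $(\partial_eq)\circ T\not\equiv0$, proving (ii).

If $n\ge n^*$, the equation $AX=0$ generically forces $A$ to be diagonal, and hence zero. So $T$ is a submersion at some point of the open unit ball, proving (iii).

The recursive flex shows that $n^*\le d+1$. Put $r=n^*-1$. As there is generically no nonzero stress in $\mathbb R^r$, the edges of a subgraph on $N'$ vertices give linearly independent vectors in the zero-sum subspace of $(\mathbb R^r)^{N'}$. The subgraph thus has at most $r(N'-1)$ edges, and a vertex of degree at most $2r-1$. Hence $d\le2n^*-3$. ∎

## C Proof of Theorem 1

**(i)** For $P,P'\in\mathcal P$, define the entire function

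$$F(t)=\int e^{-\Omega\cdot t}Z(\Omega)^{-1}\,d(P-P')(\Omega). \tag{6}$$

The difference of the densities of $M_P$ and $M_{P'}$ is $F\circ T$. If it vanishes, (5) and continuity give $(\partial_eF)\circ T\equiv0$ whenever $n_e\le n$. Iterating yields

$$\int\Omega^\alpha p_\Omega(X)\,d(P-P')(\Omega)=0$$

for every $X$ and every monomial in these entries. Since $\mathcal B$ is compact, the Stone–Weierstrass theorem proves (i).

**(ii)** Take $q$ from Lemma 1(ii), and a smooth $\psi$ compactly supported in the given open set. Define $d\nu=Z\cdot q(\partial)\psi\,d\Omega$. Integration by parts gives

$$\int p_\Omega(X)\,d\nu=q(T(X))\int e^{-\Omega\cdot T(X)}\psi\,d\Omega=0.$$

In particular, $\nu$ has total mass zero. Also, $q(-\partial_\Omega)(\Omega_ee^{-\Omega\cdot t})=(\Omega_eq(t)-\partial_eq(t))e^{-\Omega\cdot t}$, so

$$\int\Omega_e\,d\nu=-\int\psi(\Omega)Z(\Omega)\,\mathbb E_\Omega[\partial_eq(T)]\,d\Omega.$$

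By uniqueness of Laplace transforms, $\mathbb E_\Omega[\partial_eq(T)]$ does not vanish identically on any open set. Choose $\psi$ so that the integral is nonzero. The normalized positive and negative parts of $\nu$ then give the same task law and different means.

For the inclusion probability, take $\psi=\psi_0\cdot\Omega_e^{r-1}\mathbf 1\{\Omega_e>0\}/(r-1)!$, with $\psi_0$ smooth and supported near $\lambda I$. The distribution $q(\partial)\psi$ is a bounded function plus $q_r(\partial')\psi_0\,\delta_0(\Omega_e)$. Thus $\nu$ is again a finite signed measure with zero mixture density, and

$$\nu\{\Omega_e=0\}=\int_{\Omega_e=0}\psi_0\,Z\,\mathbb E_\Omega[q_r(T)]\,d\Omega'.$$

Uniqueness of Laplace transforms in the submodel $\Omega_e=0$ lets us choose $\psi_0$ so that this is nonzero. ∎

## D Proof of Theorem 2

The case $n<n^*$ follows from Theorem 1(ii). Suppose $n\ge n^*$. The upper bound below also implies identifiability.

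### D.1 Upper bound

Choose $\hat P$ from a countable weakly dense subset of $\mathcal P$ to minimize, within $1/K$, the largest discrepancy over axis-parallel boxes between $M_{\hat P}$ and the empirical law. Boxes form a VC class, so the expected discrepancy between $M_{\hat P}$ and $M_P$ is at most $CK^{-1/2}$.

All mixture densities are $C$-Lipschitz. A pointwise density difference $\eta$ therefore forces a discrepancy of at least $c\eta^{Nn+1}$. By Markov's inequality, with probability at least $1-CK^{-1/4}$, the function (6) with $P'=\hat P$ satisfies $|F\circ T|\le K^{-c}$ everywhere.

Let $F_J$ be the Taylor polynomial of $F$ of degree $J$, and put $R=\delta J$ for a small constant $\delta$. For complex $|t|\le CR$, we have $|F-F_J|\le(C\delta)^J$. The image of $T$ is a cone, so it contains $R\mathcal Q$. Applying (F1) to $t\mapsto F_J(Rt)$ gives

$$|F(t)|\le C^JK^{-c}+(C\delta)^J\qquad\text{for complex }t\text{ with }|t|_\infty\le R.$$

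Fix $\delta$ small, and then take $J=\lfloor c'\log K\rfloor$ with $c'$ small. The right side is at most $K^{-c''}$. This bounds the Fourier transform of $Z^{-1}(P-\hat P)$ on $[-R,R]^m$.

If $f$ is 1-Lipschitz and $f(I)=0$, then $fZ$ extends from $\mathcal B$ to a $C$-Lipschitz function supported in a fixed ball. Convolve it with a probability kernel whose Fourier support lies in $[-R,R]^m$ and whose first absolute moment is at most $C/R$. We obtain

$$\Big|\int f\,d(P-\hat P)\Big|\le C/R+CR^mK^{-c''}\le C/\log K.$$

The exceptional event contributes at most $CK^{-1/4}$ to the risk.

### D.2 Lower bound

By Bernstein's theorem on polynomial approximation of $|u|$, and duality, there are two laws on $[-\delta,\delta]$ with the same first $J$ moments and with $W_1$ distance at least $c\delta/J$. Transfer them to $\mathcal B$ by $u\mapsto(\lambda+u)I$.

The map $u\mapsto p_{(\lambda+u)I}$ is analytic and bounded, with values in $L^1$, for complex $|u|\le1/2$. For small $\delta$, the two task laws are therefore within $C(2\delta)^J$ in total variation. Take $J=\lceil C\log K\rceil$ and apply Le Cam's bound. ∎

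## E Proof of Theorem 3

The case $n<n_e$ follows from Theorem 1(ii). Suppose $n\ge n_e$, and write $\Lambda=\Lambda_e$. Testing with $q=t_e$ shows that $\Lambda(J)\ge n^{-1/2}$ for $J\geq1$.

### E.1 Growth of $\Lambda$

Let $\deg q\le J$ and $\|q\circ T\|\le1$, and put $h=(\partial_eq)\circ T$. By (5) and (F2), $\|Dh\|\le CJ^C$. It remains to divide by $D$, which we may assume is nonconstant.

By (F2), $\mathbb E_\gamma[|X|^2h^2]\le CJ\|h\|^2$. Hence the region $|X|>R:=C\sqrt J$ carries at most a quarter of $\|h\|^2$. Also by (F2), the measure $h^2d\gamma$ has Lebesgue density at most $CJ^{Nn}\|h\|^2$.

After a rotation, $D$ is a constant multiple of a monic polynomial of degree $\deg D$ in the first coordinate. Factoring along each line in that direction gives

$$\operatorname{Leb}\{|X|\le R,\ |D|\le\eta\}\le CR^{Nn-1}\eta^{1/\deg D}.$$

For a suitable $\eta=cJ^{-C}$, this set carries at most another quarter of $\|h\|^2$. Therefore $\|h\|\le2\|Dh\|/\eta\le CJ^C$, and $\Lambda(J)\le CJ^C$.

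### E.2 Upper bound

We have $p_\Omega/p_I=(\det\Omega)^{n/2}e^{-s}$, where $s=(\Omega-I)\cdot T$ lies in $[0,\kappa|X|^2/2]$. Put $b=1/(2\kappa)$ and $z=1/(1+b)$, and define

$$\phi_J(s)=(1-z)\sum_{j\le J}z^jL_j(bs).$$

By (F3), $|\phi_J(s)-e^{-s}|+|\phi_J'(s)+e^{-s}|\le CJz^Je^{|X|^2/8}$. The last factor is in $L^2(\gamma)$.

Apply (2) to $q=(\det\Omega)^{n/2}\phi_J(s)$, noting that $\partial_es=\Omega_e$. Cauchy–Schwarz gives

$$|\mathbb E_\Omega g_J-\Omega_e|\le C\Lambda(J)Jz^J.$$

Since $p_\Omega/p_I\le C$, we also have $\mathbb E_\Omega g_J^2\le C\Lambda(J)^2$. Both bounds are uniform on $\mathcal B$. Taking $J=\lceil C\log K\rceil$ proves the upper bound.

### E.3 Lower bound

Assume $n\ge n^*$. Write $p_*$ and $\mathbb E_*$ for the density and expectation at $\lambda I$. By rescaling an extremal polynomial, choose $q$ of degree at most $J$ with

$$\mathbb E_*q(T)^2=1,\qquad |\mathbb E_*\partial_eq(T)|\ge\Lambda(J).$$

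*Step 1: coefficients.* By (F2), $|q\circ T|\le C^J$ on $|X|\le\sqrt J$. Hence $|q(Jt)|\le C^J$ on $\mathcal Q$. Now (F1) and $\alpha!\le J^{|\alpha|}$ give $\sum_\alpha|q_\alpha|\alpha!\le C^J$.

*Step 2: a signed mixture.* Consider the functional $f\mapsto(q(-\partial)f)(0)$ on polynomials of degree at most $2J$, with the supremum norm on $[-\delta,\delta]^m$. It involves only coefficients of degree at most $J$. By Step 1 and (F1), its norm is at most $(C/\delta)^J$, with $C$ independent of $\delta\le1$. By Hahn–Banach, it is represented by a signed measure $\mu$ on this cube with total variation at most $(C/\delta)^J$.

Apply this representation to the Taylor polynomials of degree $2J$ of $e^{-u\cdot T}$ and $u_ee^{-u\cdot T}$. Since $|T|\le C|X|^2$, their remainders on the cube are at most $(C\delta)^{2J}e^{|X|^2/8}$ when $\delta$ is small. Consequently,

$$\int e^{-u\cdot T}d\mu=q(T)+r_0,\qquad\int u_ee^{-u\cdot T}d\mu=-\partial_eq(T)+r_1,$$

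where $r_0,r_1$ have $L^2(p_*)$ norms at most $(C\delta)^J$. Fix $\delta$ so that these norms are at most $1/(2\sqrt n)$ and $\lambda I+[-\delta,\delta]^m\subset\mathcal B$.

At $\Omega=\lambda I+u$, take the measure $(Z(\Omega)/Z(\lambda I))\,d\mu(u)$. Subtract its total mass as an atom at $\lambda I$, and call the result $\nu$. Then $\nu$ has mass zero and total variation $B\le C^J$. The last display gives

$$\int p_\Omega\,d\nu=p_*f\quad\text{with }\mathbb E_*f^2\le4,\qquad\Big|\int\Omega_e\,d\nu\Big|\ge\Lambda(J)/2.$$

*Step 3: two task distributions.* Put

$$P_0=\tfrac12\delta_{\lambda I}+\frac{|\nu|}{2B},\qquad P_1=P_0+\frac{\nu}{4\sqrt K}.$$

For $J=\lfloor c\log K\rfloor$, we have $B\le2\sqrt K$, so both belong to $\mathcal P$. The density of $M_{P_0}$ is at least $p_*/2$. Thus $\chi^2(M_{P_1}\|M_{P_0})\le1/(2K)$, and the $K$-fold laws are within $1/2$ in total variation. The means differ by at least $\Lambda(J)/(8\sqrt K)$, so Le Cam's bound completes the proof. ∎

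## F Proof of Theorem 4

### F.1 Reduction to a clique

If $n<w$, choose $n+1$ vertices of the clique, including both ends of $e$. Their rows satisfy a relation $h^{\mathsf T}X=0$ whose $n+1$ coefficients are generically all nonzero. Taking $A=hh^{\mathsf T}$ in Appendix B shows that $n<n_e$.

Suppose $n\ge w$, and put $\Sigma=\Omega^{-1}$. For a chordal graph, $\Omega$ is the sum of the zero-padded matrices $(\Sigma_{CC})^{-1}$ over the maximal cliques, minus the corresponding sum over the separators of a junction tree [5]. Only sets containing $e$ contribute to $\Omega_e$, and they have size at most $w$. Each $(\Sigma_{CC})^{-1}$ has spectrum in $[1,\kappa]$. The upper bounds therefore follow from those for complete graphs.

For the lower bounds, restrict $\Omega$ to be arbitrary on the largest clique containing $e$, and the identity elsewhere.

For the complete graph on $w$ vertices, $n\ge w$ and $AX=0$ generically force $A=0$. Thus both bounds of Theorem 3 apply. With $a=(n-w+1)/2$, it remains to show that

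$$\Lambda_e(J)^2\asymp\ell(J)^2:=\sum_{j=1}^J\frac{j!}{(a)_j}\asymp\sum_{j=1}^Jj^{1-a}.$$

By (F3), $\ell(J)$ is the norm of $\phi\mapsto\mathbb E\phi'$ on polynomials of degree at most $J$, under the gamma law with shape $a$ and scale one.

### F.2 Upper bound on $\Lambda_e$

Let $e=ij$ and $W=XX^{\mathsf T}$, with $X\sim\gamma$. The operator $\partial_e$ differentiates in the direction $U=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, which is a difference of two rank-one projections. By orthogonal invariance, it suffices to treat $\partial/\partial W_{11}$.

Given all other entries, $W_{11}$ is a constant plus a $\chi^2_{n-w+1}$ variable. Applying the one-dimensional bound conditionally, and then Cauchy–Schwarz, gives $\Lambda_e(J)\le\ell(J)$.

### F.3 Lower bound on $\Lambda_e$

The unordered eigenvalues of $W$ have density proportional to

$$\prod_b\xi_b^{a-1}e^{-\xi_b/2}\prod_{b<c}|\xi_b-\xi_c|.$$

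Let $d\mu=x^{a-1}e^{-x/4}dx$ on $(0,\infty)$. The law of $\xi_1$ is $h\,d\mu$, where $h$ is bounded and Lipschitz, and $h(0)>0$.

Choose $\phi$ of degree at most $J$ with $\int\phi^2d\mu=1$ and $\int\phi'd\mu\ge c\ell(J)$. Put $q=\phi(W)_{ij}$. Then $\mathbb Eq^2\le\mathbb E\operatorname{tr}\phi(W)^2\le C$.

Let $O$ be the eigenvector matrix, which we take Haar distributed and independent of the eigenvalues. In terms of divided differences,

$$\partial_eq=\tfrac12\sum_{b,c}\phi[\xi_b,\xi_c]\,(O^{\mathsf T}UO)_{bc}^2.$$

Therefore $\mathbb E\partial_eq=c_1\mathbb E\phi'(\xi_1)+c_2\mathbb E\phi[\xi_1,\xi_2]$, where $c_1>0$ and $c_2$ depend only on $w$.

In the second expectation, the factor $|\xi_1-\xi_2|$ in the density cancels the denominator. Its absolute value is thus at most $C\int|\phi|d\mu\le C$. For the first expectation, write

$$\mathbb E\phi'(\xi_1)=h(0)\int\phi'd\mu+\int\phi'(h-h(0))\,d\mu.$$

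The function $(h(x)-h(0))x^{a-1}e^{-x/4}$ tends to zero at zero, and its derivative is bounded in absolute value by $Cx^{a-1}e^{-x/4}$. Integration by parts bounds the last integral by $C$.

Hence $\Lambda_e(J)\ge c\ell(J)-C$. Together with $\Lambda_e(J)\ge n^{-1/2}$, this proves the claim. ∎

## G Proof of Theorem 5

*Step 1: the divergence.* By construction, $\langle v_b,x_b\rangle=0$ and $\langle v_b,x_a\rangle+\langle v_a,x_b\rangle=\mathbf 1\{ab=e\}$ on every edge. So (1) holds.

Let $H$ be the inverse Gram matrix of the rows in $\mathrm{fa}(b)$. Then $z_{ba}=\sum_cH_{ac}x_c$ and $\nabla_{x_b}H_{ac}=-H_{ab}z_{bc}-H_{bc}z_{ba}$. It follows that

$$\operatorname{div}_{x_b}z_{ba}=(n-|\mathrm{fa}(b)|-1)H_{ab}.$$

Since $H_{ab}=\langle z_{ba},z_{bb}\rangle$, and earlier rows of $v$ do not depend on $x_b$, we obtain (3).

*Step 2: square integrability.* Expand the recursion and use $1\le|z_{bb}||x_b|$. Both $|v|$ and $|g|$ are bounded by a polynomial in $|X|$ times a finite sum of terms

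$$|z_{a_La_L}|\prod_{t=1}^L|z_{a_ta_{t-1}}|,$$

where $a_0<a_1<\dots<a_L$ is a path with first edge $e$.

Let $\Delta(a,A)$ be the distance from $x_a$ to the span of the rows in $A$. Then $|z_{bb}|=1/\Delta(b,\mathrm{fa}(b)\setminus b)$. For $a\ne b$, computing a Gram determinant in two orders gives

$$|z_{ba}|\le\frac{|X|}{\Delta(b,\mathrm{fa}(b)\setminus b)\,\Delta(a,\mathrm{fa}(b)\setminus\{a,b\})}.$$

Thus each $x_{a_t}$ contributes at most two inverse distances. Each is a distance to a span of at most $d$ rows, none of which is $x_{a_s}$ with $s\ge t$.

Any fixed polynomial in $|X|$ times $p_\Omega(X)$ is at most $Ce^{-|X|^2/4}$, uniformly on $\mathcal B$. Integrate a squared path term against this product weight, in the order $x_{a_L},\dots,x_{a_0}$. By Cauchy–Schwarz, each integration costs at most $C\,\mathbb E[(\chi^2_{n-d})^{-2}]$. This is finite because $n-d\ge5$. Hence $\mathbb E_\Omega(|v|^2+g^2)\le C$.

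*Step 3: unbiasedness.* Let $\sigma(X)$ be the smallest singular value among the blocks $X_{\mathrm{fa}(b)}$. It is 1-Lipschitz. If $\sigma\le\varepsilon$, some row of some block is within $C\varepsilon$ of the span of the others. So $\mathbb P_\Omega(\sigma\le\varepsilon)\le C\varepsilon^5$ for $\varepsilon\le1$.

Let $\chi_\varepsilon$ be a cutoff equal to zero for $\sigma\le\varepsilon$ and one for $\sigma\ge2\varepsilon$, with gradient at most $1/\varepsilon$. Integration by parts gives

$$\mathbb E_\Omega[\chi_\varepsilon g]+\mathbb E_\Omega\langle\nabla\chi_\varepsilon,v\rangle=\Omega_e\,\mathbb E_\Omega\chi_\varepsilon.$$

By Step 2, the middle term is $O(\varepsilon^{3/2})$. Letting $\varepsilon\to0$ proves unbiasedness, and hence $\mathcal R_e(K)\le C/K$.

*Step 4: the lower bound.* Take two matrices in $\mathcal B$ with different entries at $e$. Compare the mixtures that give the first matrix weight $1/2$ and weight $1/2+c/\sqrt K$. Le Cam's bound gives $\mathcal R_e(K)\ge c/K$, even if the matrices are observed. This constant depends only on $\kappa$.

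The final assertion of the theorem follows from Lemma 1(iv). ∎

## H Proof of Theorem 6

Let $R=C_0\kappa$ with $C_0$ a large absolute constant, and put $\tau=n/(4R)$. The assumption on $n$ ensures $\tau\ge2d$. Summing the definition of the weights gives $\sum_a\pi_a\le N+(d/\tau)\sum_a\pi_a$. Consequently,

$$\sum_a\pi_a\le2N,\qquad \pi_a\le1+\frac{2N}{\tau},\qquad\sum_{b\text{ later neighbor of }a}\frac{\pi_b}{\pi_a}\le\tau.$$

Put $Q=\operatorname{diag}(1/\pi_a)$, and equip $\mathcal L$ with the norm $|A|_Q=|Q^{1/2}A|$. Let $Y$ be the operator $A\mapsto Q^{1/2}AX$, and let $s(X)$ be its smallest singular value.

### H.1 The smallest singular value

We prove that $\mathbb E_\Omega s^{-4}\le C/n^2$.

Call $b$ *heavy* for $a$ if $(a,b)\in S$ and $\pi_b\ge\pi_a/R$. Call the other neighbors of $a$ *light*. There are at most $1+d+R\tau\le n/2$ heavy vertices for each $a$. Define two random quantities:

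- $\sigma$ is the minimum over $a$ of the smallest singular value of the block of rows heavy for $a$.
- $\zeta$ is the maximum over $a$ of the operator norm of the matrix with rows $\sqrt{\pi_b/\pi_a}\,x_b$, for $b$ light for $a$.

We use two Gaussian bounds [20]. For a standard Gaussian $h\times n$ matrix with $h\le n/2$, the smallest singular value is below $\varepsilon\sqrt n$ with probability at most $(C\varepsilon)^{n-h+1}$. For a matrix with $n$ independent $\mathcal N(0,\Gamma)$ columns and $p\ge1$, the operator norm has $L^p$ norm at most $\sqrt{\operatorname{tr}\Gamma}+C\sqrt{(n+p)\|\Gamma\|_{\rm op}}$.

The heavy blocks have column covariance at least $I/\kappa$. The weighted light blocks have column covariance with norm at most $1/R$ and trace at most $2\tau$. Take $H=\lceil\log(3N)\rceil$ and $p=8H\le n/4$. A maximum over $N$ vertices costs only an absolute constant in $L^p$. Thus, for an absolute constant $C_1$,

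$$\|\sigma^{-1}\|_{L^p}\le C_1\sqrt{\kappa/n},\qquad\|\zeta\|_{L^p}\le C_1\sqrt{n/R}.$$

Choose $C_0$ so that the product of these bounds is at most $1/2$.

For $A\in\mathcal L$, define

$$u_l^2=\sum_{a:\,\pi_a<R^l}\ \sum_{b\text{ heavy for }a}\frac{A_{ab}^2}{\pi_a}.$$

If $b$ is light for $a$ and $\pi_a<R^l$, then $\pi_b<R^{l-1}$ and $a$ is heavy for $b$. Split each row of $YA$ into its heavy and light parts. The triangle inequality gives

$$\sigma u_l\le|YA|+\zeta u_{l-1}.$$

We have $u_0=0$. Also $u_H^2\ge|A|_Q^2/2$, since each omitted term $A_{ab}^2/\pi_a$ is at most the included term $A_{ab}^2/\pi_b$. Hence

$$s^{-1}\le\sqrt2\sum_{l<H}\sigma^{-l-1}\zeta^l.$$

Hölder's and Minkowski's inequalities give $\|s^{-1}\|_{L^4}\le C/\sqrt n$.

### H.2 The variance

Let $U\in\mathcal L$ represent the functional $A\mapsto A_e$ in the norm $|\cdot|_Q$. Its norm $\rho$ satisfies $\rho^2\le1+2N/\tau$. The solution of (4) is

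$$v=Q^{1/2}y,\qquad y=YA_0,\qquad A_0=(Y^*Y)^{-1}U.$$

Thus $|v|\le|y|\le\rho/s$ and $|A_0|_Q\le\rho/s^2$. Let $\Pi$ be the projection onto the range of $Y$. The derivative of $y$ in any direction is

$$\dot y=(I-\Pi)\dot YA_0-Y(Y^*Y)^{-1}\dot Y^*y. \tag{7}$$

The two terms are orthogonal. Summed over an orthonormal basis of directions, the squared norm of the first is at most $n|A_0|_Q^2$.

For the second, use the orthonormal basis $(A_f)$ of $\mathcal L$ given by single edges and single diagonal entries. The corresponding sum of $|\dot Y^*y|_Q^2$ equals

$$\sum_f|A_fQ^{1/2}y|^2=\sum_a\Big(1+\sum_{b:\,ab\in E}\frac{\pi_b}{\pi_a+\pi_b}\Big)|y_a|^2\le n|y|^2.$$

Therefore $|\nabla v|^2\le2n\rho^2/s^4$. By H.1,

$$\mathbb E_\Omega(|v|^2+|\nabla v|^2)\le C\rho^2/n.$$

The function $s$ is 1-Lipschitz. Cutting off $v$ between $s=\varepsilon$ and $s=2\varepsilon$ adds a gradient term bounded by $C\rho s^{-2}\mathbf 1\{s\le2\varepsilon\}$, which tends to zero in $L^2$. So $v$ belongs to the Gaussian Sobolev space.

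Apply (F4) after the change of variables $X\mapsto\Omega^{1/2}X$. Since $\langle\Omega X,v\rangle=\Omega_e$, we obtain

$$\mathbb E_\Omega g=\Omega_e,\qquad\operatorname{Var}_\Omega g\le C\rho^2/n\le C(1/n+N/n^2).$$

Adding $\operatorname{Var}_P\Omega_e\le\kappa^2$ and averaging over tasks gives $\mathcal R_e(K)\le C(1+N/n^2)/K$. The estimator zero gives $\mathcal R_e(K)\le\kappa^2$.

### H.3 The lower bound

The bound $c/K$ was proved in Appendix G. For the other term, join vertices $1$ and $2$ to each other and to the remaining $N'=N-2$ vertices. This graph has degeneracy two.

In each task, draw independent uniform signs and set $a_j=\pm\sqrt{t/N'}$ for $j\ge3$. Let $x_1,x_2,\xi_3,\dots,\xi_N$ be independent standard Gaussian vectors, and put $x_j=a_j(x_1+x_2)+\xi_j$. After all rows are divided by $\sqrt\lambda$, the precision matrix belongs to $\mathcal B$ for $t\le c$, and $\Omega_{12}=\lambda t$.

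Compare this task law with the law at $t=0$. Conditionally on the unscaled $x_1,x_2$, and with $h=x_1+x_2$,

$$1+\chi^2=\cosh\big(t|h|^2/N'\big)^{N'}\le\exp\Big(\frac{t^2|h|^4}{2N'}\Big).$$

The Kullback–Leibler divergence is at most $\mathbb E\log(1+\chi^2)\le6n^2t^2/N'$ per task. Take $t=c\min\{1,\sqrt{N/(n^2K)}\}$. Pinsker's inequality and Le Cam's bound give $\mathcal R_{12}(K)\ge ct^2$. Together with the bound $c/K$, this completes the proof. ∎
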